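\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=26mm,vmargin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definitions}[proposition]{Definitions}
\newtheorem{example}[proposition]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gain}{\operatorname{gain}}

\begin{document}

\title{False-name manipulation with small integer weights:\\
strong NP-hardness and conditional limits on pseudopolynomial algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A player in a weighted voting game can sometimes gain power by dividing its
weight among false identities. Aziz and Paterson proved that the existence of
such a split is NP-hard to decide for the Banzhaf index, as Bachrach and Elkind
had done for the Shapley-Shubik index. These proofs need exponentially large
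weights. We show that, for both indices, the problem is NP-complete even for
weights written in unary, when any number of identities with integer weights
is allowed. We also show that exhaustive search is close to optimal under
standard hypotheses. Let $w$ be the manipulator's weight and $W$ the total
weight. With at most $k$ identities, exhaustive search takes time
$w^{k-1}W^{O(1)}$. The problem is W[1]-hard in $k$, and the Strong Exponential
Time Hypothesis excludes time $O(w^{(1-\varepsilon)k}W^{c})$ for any fixed
$\varepsilon>0$ and $c$ once $k$ is large. With any number of identities,
exhaustive search takes time $2^{O(\sqrt w)}W^{O(1)}$, and the Exponential Time
Hypothesis excludes time $2^{O(w^{1/2-\varepsilon})}W^{O(1)}$. In contrast, if
any number of identities with fractional weights is allowed, then the Banzhaf
problem has a pseudopolynomial algorithm.
\end{abstract}

\section{Introduction}

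\subsection{Motivation}

When the members of a weighted voting game (WVG) are paid according to a power
index, a member may profit from registering under several names and sharing its
weight among them. Computational hardness has been proposed as a defence.
Deciding whether a profitable split exists is NP-hard for the Shapley-Shubik
index~\cite{BE} and for the Banzhaf index~\cite{AP}.

The weights in these hardness proofs are exponential in the number of players,
whereas weights that count seats or votes are usually small. For small weights
both indices are easy to compute. A manipulator confined to a constant number
of identities can then try every split in polynomial
time~\cite{BE,AP,ABEP}. However, a player who is able to invent a few names may
be able to invent many. We therefore ask two questions. Is manipulation still
hard when the weights are small and the number of identities is free? Can the
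manipulator do much better than trying every split?

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:related} discusses
earlier work. Section~\ref{sec:split} derives formulas for the payoff of a
split and uses them to settle fractional splitting for the Banzhaf index. It
also constructs games with small weights that punish the manipulator whenever
some of its identities have a prescribed total weight.

The main results concern integer splits and hold for both indices. In
Section~\ref{sec:hard} we strengthen the NP-hardness theorem of~\cite{AP} to
NP-hardness in the strong sense, and prove W[1]-hardness in the number $k$ of
identities. Section~\ref{sec:limits} considers the factors $w^{k-1}$ and
$2^{O(\sqrt w)}$ in the running time of exhaustive search, where $w$ is the
manipulator's weight. Under the Strong Exponential Time Hypothesis, the first
cannot be lowered to $w^{(1-\varepsilon)k}$ for large $k$. Under the
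Exponential Time Hypothesis, the second cannot be lowered to
$2^{O(w^{1/2-\varepsilon})}$. Open problems are collected in the last section.

\section{Preliminaries}\label{sec:prelim}

\begin{definitions}
A \emph{weighted voting game} $v=[q;w_1,\dots,w_n]$ has positive integer
weights with total $W$ and an integer quota $1\le q\le W$. A coalition $S$
\emph{wins} if its weight $w(S)$ is at least $q$. A player $i\notin S$ is
\emph{critical for} $S$ if $S$ loses and $S\cup\{i\}$ wins. Let $\eta_i$ count
these coalitions. The (normalized) \emph{Banzhaf index} is
$\beta_i=\eta_i/\sum_j\eta_j$. The \emph{Shapley-Shubik index} $\phi_i$ is the
sum of $|S|!\,(n-1-|S|)!/n!$ over the same coalitions.
\end{definitions}

\begin{definitions}
One player, of weight $w$, is the \emph{manipulator}. The set of other players
is $O$, and $\nu=|O|$. A \emph{split} is a list $u=(u_1,\dots,u_m)$ of positive
integers, its \emph{parts}, with sum $w$. It replaces the manipulator by
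sub-players with these weights and leaves the quota unchanged. Its
\emph{payoff} is the sum of the indices of the sub-players. It is
\emph{beneficial} if its payoff exceeds that of the \emph{trivial} split $(w)$.
In a \emph{fractional split} the parts are positive rationals.

For $T\subseteq\{1,\dots,m\}$ we write $u(T)=\sum_{j\in T}u_j$. The split
\emph{hits} a set $X$ if $u(T)\in X$ for some $T$, and otherwise \emph{avoids}
$X$.
\end{definitions}

Both indices can be computed in time polynomial in $W$ by dynamic
programming~\cite{MM}.

\begin{definitions}
The \emph{Exponential Time Hypothesis} (ETH) states that, for some $\delta>0$,
3-SAT on $p$ variables cannot be solved in time $O(2^{\delta p})$. The
\emph{Strong Exponential Time Hypothesis} (SETH) states that for every
$\delta>0$ there is a $\rho$ such that $\rho$-SAT on $p$ variables cannot be
solved in time $O(2^{(1-\delta)p})$~\cite{IP}.
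\end{definitions}

We use the \emph{sparsification lemma}~\cite{IPZ,IP} in the following form. For
every $\rho$ and $\delta>0$ there is a $\Delta$ such that a $\rho$-CNF formula
on $p$ variables can be rewritten, in time $2^{\delta p}p^{O(1)}$, as a
disjunction of at most $2^{\delta p}$ formulas in $\rho$-CNF on the same
variables, in each of which every variable shares clauses with at most $\Delta$
others. One consequence is that, under ETH, 3-SAT with $p$ \emph{clauses}
cannot be solved in time $2^{o(p)}$.

\section{Related work}\label{sec:related}

Bachrach and Elkind~\cite{BE} introduced the splitting problem for the
Shapley-Shubik index. Aziz and Paterson~\cite{AP} treated the Banzhaf index,
proving NP-hardness by a reduction from PARTITION and giving a pseudopolynomial
algorithm for a constant number of sub-players. The two papers were combined
and extended in~\cite{ABEP}. Rey and Rothe~\cite{RR} raised the lower bound to
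PP-hardness for the Shapley-Shubik index and for the probabilistic Banzhaf
index $\eta_i/2^{n-1}$. In all these reductions the manipulator has at most
three parts, and the difficulty lies in evaluating a single split. That
difficulty disappears for unary weights. In our instances each split is easy to
evaluate, and the difficulty lies in choosing one.

Among neighbouring questions, Kaczmarek and Rothe~\cite{KR} showed that control
by adding players is $\mathrm{NP}^{\mathrm{PP}}$-complete for binary weights.
Gafni, Lavi and Tennenholtz~\cite{GLT} studied worst-case bounds on power and
applied them to false-name manipulation. Tight conditional lower bounds for
pseudopolynomial algorithms are known for subset sum~\cite{ABHS} and for bin
packing and scheduling~\cite{BDW}.

Several of our tools are classical. The count of critical players by coalition
size is due to Dubey and Shapley~\cite{DS}, and the integral form of the
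Shapley-Shubik index to Owen~\cite{Owen}. Recovering two numbers from their sum
and the sum of their squares goes back to Erd\H{o}s and Tur\'an~\cite{ET}.
Encoding a lattice point by its digits and controlling its squared length is
Behrend's idea~\cite{Beh}, which is also used in~\cite{ABHS}. Our routing
argument is the one behind Bene\v{s} networks~\cite{Ben}, and constraint
problems on grids of high dimension were used for lower bounds by Marx and
Sidiropoulos~\cite{MS}.

\section{Splitting}\label{sec:split}

\subsection{Background}

Fix a split $u$ with $m$ parts. Let $T$ contain each index independently with
probability $\lambda$. For a function $f$ put
\begin{equation}\label{eq:D}
D_u(f,\lambda)=\sum_{j=1}^m
\E\bigl[f(u(T\cup\{j\}))-f(u(T\setminus\{j\}))\bigr]
=\frac{d}{d\lambda}\,\E f(u(T)),
\end{equation}
and write $D_u(f)=D_u(f,\frac12)$. This expression is linear in $f$. For
$f(y)=y$ it equals $w$, whatever the split. If $m\le2$, then $\E f(u(T))$ has
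degree at most two in $\lambda$, so $D_u(f,\lambda)$ is affine in $\lambda$ and
$D_u(f)=f(w)-f(0)$.

For $t=1,\dots,w$ let $\mathcal S_t=\{S\subseteq O: w(S)=q-t\}$. For
$0\le y\le w$, let $G(y)$ be the number of coalitions in
$\bigcup_{t\le y}\mathcal S_t$, and let $G_s(y)$ be the number of these that
have size $s$. Let $J(y)$ be the number of pairs $(x,S)$ such that $x\in O$ is
critical for $S\subseteq O$ when the quota is lowered to $q-y$.

\begin{proposition}\label{prop:payoff}
The Banzhaf payoff and the Shapley-Shubik payoff of a split $u$, integer or
fractional, are respectively
\[
\frac{D_u(G)}{D_u(G)+2\,\E J(u(T))}
\qquad\text{and}\qquad
\sum_{s=0}^{\nu}\int_0^1\lambda^s(1-\lambda)^{\nu-s}D_u(G_s,\lambda)\,d\lambda ,
\]
where $T$ is uniformly distributed in the first formula. Moreover,
\begin{equation}\label{eq:J}
J(y)=J(0)+\sum_{t\le y}\ \sum_{S\in\mathcal S_t}(2|S|-\nu).
\end{equation}
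\end{proposition}

\begin{proof}
A sub-player $j\notin T$ is critical for $S\cup T$, where $S\subseteq O$,
exactly when $S\in\mathcal S_t$ for some $t$ with $u(T)<t\le u(T)+u_j$. So the
numbers $\eta$ of the sub-players add up to $2^{m-1}D_u(G)$. Those of the
players in $O$ add up to $\sum_TJ(u(T))=2^m\E J(u(T))$. This proves the first
formula. The second follows from the same description of the critical
coalitions, because the Shapley-Shubik coefficient of a coalition of size $a$
is $\int_0^1\lambda^a(1-\lambda)^{\nu+m-1-a}d\lambda$.

Let $\mathcal W$ be the family of subsets of $O$ of weight at least $q-y$.
There are $\sum_{S\in\mathcal W}|S|$ ways to remove a player from a member of
$\mathcal W$. Of these, $\sum_{S\in\mathcal W}(\nu-|S|)$ give another member.
Hence $J(y)=\sum_{S\in\mathcal W}(2|S|-\nu)$, which implies~\eqref{eq:J}.
\end{proof}

Fractional splits can be better than integer splits, as noted in~\cite{ABEP}.
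For the Banzhaf index they have a simple description.

\begin{proposition}\label{prop:frac}
Consider Banzhaf payoffs and fractional splits with any number of parts.
\begin{enumerate}
\item If $G(w-1)>0$, then the supremum of the payoffs is $1$. A beneficial
split therefore exists unless the manipulator's index is already $1$.
\item If $G(w-1)=0$, then a beneficial split exists if and only if $J(w)>J(0)$.
\end{enumerate}
In particular, its existence can be decided in time polynomial in $W$.
\end{proposition}

\begin{proof}
In the first case choose $t\le w-1$ with $\mathcal S_t\neq\emptyset$. Take the
parts $t-\frac14$ and $w-t-\frac14$, and $2s$ small parts of weight $1/(4s)$. A
small sub-player is critical for any coalition made of a member of
$\mathcal S_t$, the first sub-player and $s-1$ other small sub-players. Thus
$D_u(G)\ge 2s\binom{2s-1}{s-1}2^{-2s-1}$, which tends to infinity with $s$,
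while $J\le\nu2^\nu$.

In the second case $G$ and $J$ are constant on $[0,w)$, so every split with $m$
parts has payoff
\[
\frac{mG(w)}{mG(w)+(2^m-1)J(0)+J(w)} .
\]
If $G(w)=0$, then no split is beneficial, and $J(w)=J(0)$ by~\eqref{eq:J}.
Otherwise the split is beneficial exactly when $(m-1)J(w)>(2^m-1-m)J(0)$. The
claim follows since $2^m-1-m\ge m-1$, with equality for $m=2$. All the
quantities involved can be computed by dynamic programming.
\end{proof}

\begin{example}
In the game $[5;2,2,2]$ of~\cite{AP}, the only nontrivial integer split lowers
a player's Banzhaf payoff from $1/3$ to $1/4$. Here $G(1)=1$, so fractional
splits give payoffs arbitrarily close to $1$.
\end{example}

From now on all splits are integer splits.

\subsection{Games with forbidden sums}

We next build games in which a beneficial split must avoid a given set $X$, and
in which the remaining splits are judged by a given function $g$.

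\begin{proposition}\label{prop:game}
Let $X\subseteq\{1,\dots,w-1\}$, and let $d_1,\dots,d_w$ be non-negative
integers with $d_t=d_{w+1-t}$. Put $g(y)=d_1+\dots+d_y$, $H=g(w)$ and
$\gain(u)=D_u(g)-H$. For each of the two indices one can construct, in time
polynomial in $w+H$, a WVG of total weight polynomial in $w+H$ with a
manipulator of weight $w$, such that:
\begin{enumerate}
\item a split that avoids $X$ and has $\gain(u)\ge1$ is beneficial;
\item a split that hits $X$, or has at most two parts, or has $\gain(u)\le-1$,
is not beneficial.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\chi$ be the indicator function of $X$, so that $\chi(0)=\chi(w)=0$. Both
games have a \emph{pool} of $R$ players of weight $w$, and the quota is
$q=(2R+2)w$. They also have \emph{selectors}. A selector of \emph{type}
$(t,i)$, where $1\le t\le w$ and $0\le i\le R$, has weight $q-t-iw\ge q/2$. Any
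two selectors reach the quota, and the whole pool weighs less than $q-w$.
Therefore $\mathcal S_t$ consists exactly of the coalitions made of one
selector of some type $(t,i)$ and $i$ pool players. Since $m\le w$, we always
have $0\le D_u(g,\lambda)\le wH$.

\emph{Banzhaf index.} Let $L=H+3w+20$, $R=2L+1$ and
$K=\binom RL=\binom R{L+1}$. For each $t$ take $d_t$ selectors of type $(t,0)$
and two further selectors. Of these two, $1+\chi(t)-\chi(t-1)$ have type
$(t,L+1)$ and the rest have type $(t,L)$. Then $\nu=R+2w+H$, and
by~\eqref{eq:J} there is a constant $c$ with
\[
G(y)=2Ky+g(y),\qquad J(y)=J(0)+cy+(2-\nu)g(y)+2K\chi(y).
\]
For uniform $T$, the variables $u(T)$ and $w-u(T)$ have the same distribution.
Since $g(y)+g(w-y)=H$, we get $\E u(T)=w/2$ and $\E g(u(T))=H/2$ for every
split. Hence
\[
D_u(G)=2Kw+H+\gain(u),\qquad \E J(u(T))=J^*+2K\Pr[u(T)\in X],
\]
where $J^*=(J(0)+J(w))/2$. As $O$ wins and $\emptyset$ loses, we have
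$0<J^*\le\nu2^\nu$.

By Proposition~\ref{prop:payoff}, a split that avoids $X$ is beneficial exactly
when its gain is positive. The gain is zero for $m\le2$. Now let $u$ hit $X$,
and compare it with the trivial split. The quantity $D_u(G)$ grows by a factor
of at most $1+H/(2K)$, while $\E J(u(T))$ grows by a factor of at least
$1+2K2^{-w}/(\nu2^\nu)$. So $u$ is not beneficial provided that
$4K^2\ge H\nu2^{\nu+w}$. This holds because $K\ge4^L/(L+1)$, $H\le L$,
$\nu+w\le3L$ and $L\ge20$.

\emph{Shapley-Shubik index.} Let $R=(w+H+20)^6$. For each $t$ take $d_t$
selectors of type $(t,R)$ and $1-\chi(t)+\chi(t-1)$ selectors of type $(t,0)$.
Add players of weight $q$ until $\nu=2R+2$. These players occur in no member of
any $\mathcal S_t$. Now $G_1(y)=y-\chi(y)$, $G_{R+1}=g$, and all other $G_s$
vanish. Up to a term independent of $u$, the payoff is
\begin{equation}\label{eq:ss}
-\int_0^1\lambda(1-\lambda)^{\nu-1}D_u(\chi,\lambda)\,d\lambda
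\;+\;b\,\E D_u(g,\Lambda).
\end{equation}
Here $b=\int_0^1(\lambda(1-\lambda))^{R+1}d\lambda\le2^{-\nu}$, and $\Lambda$
has the distribution $\mathrm{Beta}(R+2,R+2)$.

By~\eqref{eq:D}, the integral in~\eqref{eq:ss} is a sum over the sets $T$ with
$u(T)\in X$. Such a set has size $s$ with $1\le s\le m-1$, and it contributes
\[
\int_0^1\lambda(1-\lambda)^{\nu-1}
\frac{d}{d\lambda}\bigl[\lambda^s(1-\lambda)^{m-s}\bigr]d\lambda
=(s\nu-m)\,\frac{s!\,(\nu+m-s-2)!}{(\nu+m)!}\ \ge\ (2\nu)^{-w-1},
\]
because $m\le w<\nu$. The second term of~\eqref{eq:ss} lies between $0$ and
$2^{-\nu}wH$, and $2^{-\nu}wH<(2\nu)^{-w-1}$ by the choice of $R$. So a split
that hits $X$ is not beneficial.

A split that avoids $X$ is beneficial exactly when $\E D_u(g,\Lambda)>H$. For
$m\le2$ the two sides are equal, since $D_u(g,\lambda)$ is affine in $\lambda$
and $\E\Lambda=\frac12$. In general, the derivative of $D_u(g,\lambda)$ in
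$\lambda$ is a sum of $m(m-1)$ expected second differences of $g$, each in
$[-H,H]$. The variance of $\Lambda$ is $1/(8R+20)$. Hence
\[
|\E D_u(g,\Lambda)-D_u(g)|\le w^2H/\sqrt R<1,
\]
and both claims follow.
\end{proof}

We may also require the games to be \emph{proper}, meaning that $q>W/2$.
Indeed, a player $i$ is critical for $S$ with quota $q$ exactly when it is
critical for the complement of $S\cup\{i\}$ with quota $W-q+1$. The two quotas
therefore give the same payoff to every split, and one of them exceeds $W/2$.
So all the lower bounds below hold for proper games.

\section{Complexity of splitting with small weights}\label{sec:hard}

We consider the following problems, for the Banzhaf index and for the
Shapley-Shubik index. The first is the problem of~\cite{BE,AP}.

\medskip\noindent
\textbf{Name}: BENEFICIAL-SPLIT\\
\textbf{Instance}: A WVG and a manipulator.\\
\textbf{Question}: Does the manipulator have a beneficial split?

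\medskip\noindent
\textbf{Name}: BENEFICIAL-$k$-SPLIT\\
\textbf{Instance}: A WVG, a manipulator and an integer $k$.\\
\textbf{Question}: Does the manipulator have a beneficial split with at most
$k$ parts?

\medskip\noindent
All our reductions pass through one intermediate problem. In its definition and
in the next proof, intervals are sets of integers.

\medskip\noindent
\textbf{Name}: SELECTION\\
\textbf{Instance}: Integers $N\ge1$ and $2\le\rho\le r$; disjoint non-empty
sets $A_1,\dots,A_r\subseteq[0,N/\rho]$ with
$\sum_i(\max A_i-\min A_i)\le N$; and sets $X_2,\dots,X_\rho\subseteq[0,N]$
such that $a+a'\in X_2$ whenever $a$ and $a'$, equal or not, lie in the same
$A_i$.\\
\textbf{Question}: Can one choose $a_i\in A_i$ for every $i$ so that
$\sum_{i\in I}a_i\notin X_{|I|}$ whenever $2\le|I|\le\rho$?

\begin{proposition}\label{prop:selection}
There is a constant $r_0$ such that the following holds for both indices. From
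an instance of SELECTION with $r\ge r_0$ one can construct, in time polynomial
in $rN$, a WVG with a manipulator of weight $w\le22(r+1)N$ and with total weight
polynomial in $w$. For a `yes' instance there is a beneficial split with $r+1$
parts. For a `no' instance there is no beneficial split with any number of
parts. The polynomials do not depend on $r$ or $\rho$.
\end{proposition}

\begin{proof}
We apply Proposition~\ref{prop:game}. The set $X$ will enforce the constraints,
and the function $g$ will reward a split for using every set $A_i$.

\emph{The forbidden sums.} Let $M=r+1$ and $U=20N$. Introduce a set
$A_0=[2N,3N]$, which will absorb surplus weight, and add the interval $[4N,6N]$
to $X_2$. Put $a_0^*=2N$ and $a_i^*=\max A_i$ for $i\ge1$. Let $u^*$ be the
list $(U+a_0^*,\dots,U+a_r^*)$ and let $w$ be its sum, so that
$20MN\le w\le22MN$. Define
\[
X=\Bigl([1,2U-1]\setminus\bigcup_{i=0}^r(U+A_i)\Bigr)
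\ \cup\ \bigcup_{s=2}^{\rho}(sU+X_s).
\]
Every element of $X$ is less than $(\rho+1)U\le w$.

\emph{The gain.} Let $\psi(y)=3wy^2-2y^3$. This function increases on $[0,w]$
and satisfies $\psi(y)+\psi(w-y)=w^3$. Take $d_t=\psi(t)-\psi(t-1)$, and then
add an integer $\gamma\ge0$, fixed below, to both $d_1$ and $d_w$. For a split
$u$ let $e_3=\sum_{i<j<l}u_iu_ju_l$ and
\[
\Psi(u)=\sum_j\psi(u_j)=w^3-6e_3 .
\]
As a polynomial in $\lambda$, the expectation $\E\psi(u(T))$ has degree at most
three, and its cubic coefficient is $-12e_3$. Its values at $0$ and $1$ are $0$
and $w^3$. Its derivative at $\frac12$ is therefore $D_u(\psi)=w^3+3e_3$. Each
of the two extra steps of height $\gamma$ contributes $\gamma m2^{1-m}$ to
$D_u(g)$. Since $H=w^3+2\gamma$, we obtain
\begin{equation}\label{eq:gain}
2\gain(u)=\tau+4\gamma m2^{1-m}-\Psi(u),\qquad\text{where }\tau=w^3-4\gamma .
\end{equation}
Put $z=wN^2$, and choose the integer $\gamma$ so that
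\[
\Psi(u^*)+100z\ \le\ \tau\ \le\ \Psi(u^*)+104z .
\]
We have $\Psi(u^*)\le66Nw^2$ and $N\le w/(20M)$, so $0\le\tau\le4w^3/M$. For
$M\ge4$ this gives $0\le4\gamma\le w^3$, and so $H\le2w^3$. The bounds on time
and total weight now follow from Proposition~\ref{prop:game}.

To estimate $\Psi$, we subtract the tangent to $\psi$ at $U$:
\[
\theta(y)=\psi(y)-\psi(U)-\psi'(U)(y-U)=(y-U)^2(3w-4U-2y).
\]
Since $w\ge4U$, we have $\theta\ge0$ on $[0,w]$. For $U\le y\le U+3N$ we have
$\theta(y)\le27z$ and $0\le\theta'(y)\le18wN$. For every split $u$ with $m$
parts,
\begin{equation}\label{eq:tangent}
\Psi(u)-\Psi(u^*)=(M-m)\kappa+\sum_{j=1}^m\theta(u_j)-\sum_{i=0}^r\theta(U+a_i^*),
\end{equation}
where $\kappa=U\psi'(U)-\psi(U)=3wU^2-4U^3\ge800z$. The diameters of
$A_0,\dots,A_r$ add up to at most $2N$. So for any set $I$ of indices and any
elements $a_i\in A_i$,
\begin{equation}\label{eq:var}
\sum_{i\in I}|\theta(U+a_i)-\theta(U+a_i^*)|\le36z .
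\end{equation}

\emph{A `yes' instance.} Let $a_1,\dots,a_r$ be a solution, and put
$a_0=2N+\sum_{i\ge1}(a_i^*-a_i)\in A_0$. Then $u=(U+a_0,\dots,U+a_r)$ is a
split. Its single parts are not in $X$, and any sum of more than $\rho$ parts
exceeds $\max X$. A sum of $s$ parts with $2\le s\le\rho$ equals $sU+x$ with
$0\le x<4N$, so it lies in $X$ only if $x\in X_s$. If the part $U+a_0$ is used,
this is impossible because $2N\le x<4N$. Otherwise it is impossible because we
started from a solution. Thus $u$ avoids $X$. By~\eqref{eq:tangent}
and~\eqref{eq:var} we have $\Psi(u)\le\Psi(u^*)+36z$, and~\eqref{eq:gain} gives
$\gain(u)\ge32z\ge1$. So $u$ is beneficial.

\emph{A `no' instance.} Let $u$ avoid $X$ and have $m\ge3$ parts. It suffices
to show that $\gain(u)\le-1$. Every part smaller than $2U$ lies in some
$U+A_i$. No two parts lie in the same $U+A_i$, since their sum would be in
$2U+X_2$. So the parts smaller than $2U$ are $U+a_i$, with $a_i\in A_i$, for
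$i$ in some set $I\subseteq\{0,\dots,r\}$. Let $\ell=M-|I|$. If $\ell=0$, then
$a_1,\dots,a_r$ would be a solution. Hence $\ell\ge1$.

The other parts weigh at most $22N\ell+2N\le24N\ell$ in total, and each weighs
at least $40N$. There are thus at most $0.6\ell$ of them, and $M-m\ge0.4\ell$.
By~\eqref{eq:tangent} and~\eqref{eq:var},
\[
\Psi(u)-\Psi(u^*)\ \ge\ 320\ell z-27\ell z-36z\ \ge\ 257z .
\]
Choose $r_0\ge3$ so that $484M^2m2^{1-m}\le100$ whenever $M>r_0$ and $m>M/100$.
There are two cases.
\begin{itemize}
\item Suppose that $m>M/100$. As $4\gamma\le w^3\le484M^2z$,
equation~\eqref{eq:gain} gives $2\gain(u)\le104z+100z-257z\le-2$.
\item Suppose that $3\le m\le M/100$. Maclaurin's inequality
$e_3\le\binom m3(w/m)^3$ gives
\[
\frac{\Psi(u)}{w^3}\ \ge\ \frac{3m-2}{m^2}\ \ge\ m2^{1-m}+\frac1{12m}.
\]
The last step is an equality for $m=3$, and follows from $m^2\le2^m$ for
$m\ge4$. By~\eqref{eq:gain},
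$2\gain(u)\le w^3\bigl(\frac4M-\frac1{12m}\bigr)\le-4w^3/M\le-2$. \qedhere
\end{itemize}
\end{proof}

To produce instances of SELECTION, we \emph{pack} vectors of non-negative
integers into single integers, called \emph{codes}. The entries of a vector
become the digits of a mixed-radix number, least significant first. Each radix
is one more than $\rho$ times the largest entry in that position. Adding at
most $\rho$ codes then causes no carries, so the sum of the codes determines the
sum of the vectors.

\begin{proposition}\label{prop:strong}
For both the Banzhaf index and the Shapley-Shubik index, with all weights
written in unary:
\begin{enumerate}
\item BENEFICIAL-SPLIT is NP-complete;
\item BENEFICIAL-$k$-SPLIT is W[1]-hard with parameter $k$, and under ETH it
cannot be solved in time $f(k)W^{o(k)}$ for any computable function $f$.
\end{enumerate}
\end{proposition}

\begin{proof}
A split has at most $W$ parts, and its payoff can be computed in time
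polynomial in $W$. This gives membership of NP.

In MULTICOLOURED CLIQUE, the vertices $1,\dots,p$ of a graph are partitioned
into $r$ non-empty independent sets, and the question is whether there is a
clique of size $r$. This problem is NP-hard and W[1]-hard in $r$, and under ETH
it has no algorithm with running time $f(r)p^{o(r)}$~\cite{CHKX,Cygan}. By
adding universal vertices we may assume that $r\ge r_0$.

Take $\rho=2$, and give vertex $x$ the code that packs $(x,x^2)$. Let $A_i$
consist of the codes of the $i$th independent set. Let $X_2$ consist of the
sums of the codes of two equal or non-adjacent vertices. We may take
$N=O(rp^3)$. The numbers $x+y$ and $x^2+y^2$ determine the pair $\{x,y\}$, so
the solutions of this instance are exactly the cliques of size $r$. Now apply
Proposition~\ref{prop:selection}, with $k=r+1$.
\end{proof}

\section{Limits of pseudopolynomial algorithms}\label{sec:limits}

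\subsection{A bounded number of sub-players}

There are at most $w^{k-1}$ splits with at most $k$ parts, up to order. The
algorithms of~\cite{BE,AP} try each of them, which takes time
$w^{k-1}W^{O(1)}$. Proposition~\ref{prop:strong} leaves room for an improvement
such as $w^{k/2}W^{O(1)}$. To exclude it, we must encode a formula so that
almost every bit of every part holds a variable of its own, while each clause
can still be checked from one sum of parts.

\begin{proposition}\label{prop:seth}
Assume SETH, and let $0<\varepsilon<1$ and $c\ge0$. For both indices and every
sufficiently large fixed $k$, BENEFICIAL-$k$-SPLIT cannot be solved in time
$O(w^{(1-\varepsilon)k}W^c)$.
\end{proposition}

\begin{proof}
Choose $\rho\ge2$ so that $\rho$-SAT on $p$ variables cannot be solved in time
$O(2^{(1-\varepsilon/5)p})$. Apply the sparsification lemma with
$\delta=\varepsilon/4$, and let $\Delta$ be the resulting constant. Call two
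variables \emph{neighbours} if they share a clause. We reach a contradiction if
we can decide, in time $O(2^{(1-\varepsilon/2)p})$, every $\rho$-CNF formula in
which each variable has at most $\Delta$ neighbours. Let $r=k-1$ exceed $r_0$,
$\rho$ and $\Delta$.

\emph{Placing the variables.} A \emph{slot} is a pair $(i,Z)$, where
$Z\subseteq\{1,\dots,r\}$ has size $\Delta$ and
$i\in\{1,\dots,r\}\setminus Z$. There are $Q=\binom r\Delta(r-\Delta)$ slots.
We assign each variable $x$ to a slot $(i(x),Z(x))$ so that:
\begin{itemize}
\item[(a)] $i(y)\in Z(x)\cup\{i(x)\}$ for every neighbour $y$ of $x$;
\item[(b)] each slot receives at most $p/Q+(\Delta+1)\sqrt p$ variables.
\end{itemize}
Give each variable $x$ an independent, uniformly random ordering of
$\{1,\dots,r\}$, and let $i(x)$ be its first element. Let $Z(x)$ contain the
values $i(y)\ne i(x)$ of the neighbours $y$ of $x$. Complete $Z(x)$ to size
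$\Delta$ with the earliest unused elements of the ordering of $x$, other than
$i(x)$. Then (a) always holds.

By symmetry, the slot of $x$ is uniformly distributed. It depends only on the
orderings of $x$ and its neighbours, so it is independent of the slot of $y$
for all but at most $(\Delta+1)^2$ variables $y$. If $n_e$ is the number of
variables in slot $e$, then
\[
\E\sum_e(n_e-p/Q)^2
=\sum_{x,y}\Bigl(\Pr[x\text{ and }y\text{ share a slot}]-\frac1Q\Bigr)
\le(\Delta+1)^2p .
\]
Each probability depends on at most $2\Delta+2$ orderings, and $r$ is a
constant. So in polynomial time we can fix the orderings one by one without
increasing the conditional expectation. The resulting assignment satisfies (b).

\emph{The codes.} Let \emph{block} $i$ consist of the variables with $i(x)=i$.
To a truth assignment of block $i$ we attach a vector with one entry for each
$\Delta$-subset $Z$, followed by $r$ \emph{markers}. If $i\notin Z$, then entry
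$Z$ is the binary number that lists the values of the variables in slot
$(i,Z)$. If $i\in Z$, then entry $Z$ is zero. Marker $i$ is $1$ and the other
markers are $0$. Pack these vectors, and let $B$ be the product of the radices.
By (b),
\[
B\le2^{p/(r-\Delta)+O(\sqrt p)} .
\]
Let $A_i$ consist of the codes of those assignments of block $i$ that satisfy
all the clauses lying inside the block. If some $A_i$ is empty, then the
formula is unsatisfiable. Otherwise put $N=rB$.

Suppose that a clause meets exactly the blocks in a set $I$, where
$2\le|I|\le\rho$, and add one code from each of these blocks. If $x$ is a
variable of the clause, then $I\setminus\{i(x)\}\subseteq Z(x)$ by (a). So only
block $i(x)$ contributes to entry $Z(x)$ of the sum, and the value of $x$ can
be read from a known bit of that entry. Let each of $X_2,\dots,X_\rho$ consist
of the numbers below $B$ that satisfy one of the following conditions:
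\begin{itemize}
\item some marker is at least $2$;
\item the markers indicate exactly the blocks met by some clause, and the
values read from the number falsify that clause.
\end{itemize}
This is an instance of SELECTION whose solutions correspond exactly to the
satisfying assignments. It is built in time $O(Bp^{O(1)})$.

\emph{Running time.} Proposition~\ref{prop:selection} turns this instance into
a game with $w=O(B)$. The total weight and the construction time are
$O(B^{c_0})$ for an absolute constant $c_0$. An algorithm as in the statement
would then decide the formula in time $2^{\alpha p+O(\sqrt p)}$, where
\[
\alpha=\frac{(1-\varepsilon)k+c_0(c+1)}{k-1-\Delta}.
\]
For large $k$ we have $\alpha<1-\varepsilon/2$, which is the required
contradiction.
\end{proof}

\subsection{An unbounded number of sub-players}

The integer $w$ has $2^{O(\sqrt w)}$ partitions~\cite{HR}, so exhaustive search
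solves BENEFICIAL-SPLIT in time $2^{O(\sqrt w)}W^{O(1)}$. For a nearly matching
lower bound we need instances of SELECTION in which $N$ is almost linear in
$r$. The sums of pairs of codes can then no longer all be distinct. We arrange
that a sum identifies its pair whenever that pair is subject to a constraint.

\begin{proposition}\label{prop:eth}
Assume ETH, and let $0<\varepsilon<1/2$. For both indices, BENEFICIAL-SPLIT
cannot be solved in time $2^{O(w^{1/2-\varepsilon})}W^{O(1)}$.
\end{proposition}

\begin{proof}
Fix an integer $d>2/\varepsilon$. Implied constants may depend on $d$. Given a
3-CNF formula with $p\ge r_0$ non-empty clauses, let
$\ell=\lceil(3p)^{1/d}\rceil$ and consider the grid $\{0,\dots,\ell-1\}^d$.

\emph{Routing.} For any permutation $\pi$ of the grid, we can find in
polynomial time a grid path from each point $x$ to $\pi(x)$ so that every point
lies on at most $2d\ell$ paths. This is clear for $d=1$. For $d>1$, consider the
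lines in the last coordinate direction, and for each $x$ join the line of $x$ to
the line of $\pi(x)$. This gives an $\ell$-regular bipartite multigraph, which
decomposes into perfect matchings numbered $0,\dots,\ell-1$. If the edge of $x$
lies in matching $j$, we move along the line of $x$ to layer $j$, then inside
that layer to the line of $\pi(x)$, and then along that line. The moves inside
each layer form a permutation of the layer and are routed by induction. The
first and last stages each add at most $\ell$ paths through any point. Any
cycles can be removed.

\emph{A constraint system.} Place each occurrence of a literal at its own grid
point. Create a \emph{node} there whose possible values are the at most seven
satisfying assignments of its clause. Let $\pi_1$ permute cyclically the
occurrences in each clause, and let $\pi_2$ permute cyclically the occurrences
of each variable. Both fix the unused points.

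For each occurrence $o$ and each $e\in\{1,2\}$, create a new node at every
point of the path from $o$ to $\pi_e(o)$, with the same possible values as the
node of $o$. Require the first of these nodes to equal the node of $o$, and
each later one to equal its predecessor. Require the last to agree with the
node of $\pi_e(o)$ on their common variables. These constraints can be
satisfied exactly when the formula can. Each point carries at most $4d\ell+1$
nodes, so the number of nodes is $r=O(\ell^{d+1})$. Every constraint joins two
nodes at distance at most $1$.

\emph{The codes.} An \emph{option} is a node together with one of its values.
Give the options at each point $x$ distinct non-negative integer labels
$\sigma=O(\ell)$, all with the parity of $x_1+\dots+x_d$. Take $\rho=2$, and
let the code of an option pack the vector
\[
(\sigma,\ \sigma^2,\ \|x\|^2,\ x_1,\dots,x_d),
\]
where $\|x\|$ is the Euclidean length. Let $A_i$ consist of the codes of the
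options of node $i$. Two options \emph{conflict} if they belong to the same
node (they may be equal) or if they violate a constraint. Let $X_2$ consist of
the sums of the codes of conflicting pairs. All codes are $O(\ell^{d+5})$, and
each $A_i$ has diameter $O(\ell^3)$. So we may take $N=O(\ell^{d+5})$.

Consider two options at points $x$ and $y$. The sum of their codes determines
the unordered pair of labels, the vector $x+y$, and
\[
\|x-y\|^2=2(\|x\|^2+\|y\|^2)-\|x+y\|^2 .
\]
If this distance is $0$, then the common point and the two labels identify the
options. If it is $1$, then $x+y$ has exactly one odd coordinate and so
determines $\{x,y\}$. The parities of the labels then show which label belongs
to which point. Hence a conflicting pair shares its sum with no other pair, and
the instance of SELECTION has a solution exactly when the formula is
satisfiable.

Proposition~\ref{prop:selection} now gives, in polynomial time, a game with
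$W=p^{O(1)}$ and
\[
w=O(rN)=O(\ell^{2d+6})=O(p^{2+6/d}).
\]
Since $(2+6/d)(1/2-\varepsilon)<1$, an algorithm as in the statement would
decide the formula in time $2^{o(p)}$, contradicting ETH.
\end{proof}

\begin{table}[t]
\centering
\caption{Finding a beneficial integer split with unary weights, for the Banzhaf
and Shapley-Shubik indices}\label{tab:summary}
\medskip
\begin{tabular}{|l|c|c|}\hline
 & At most $k$ sub-players & Any number of sub-players\\ \hline
Complexity & W[1]-hard in $k$ & NP-complete\\ \hline
Exhaustive search & $w^{k-1}W^{O(1)}$ \cite{BE,AP}
 & $2^{O(\sqrt w)}W^{O(1)}$\\ \hline
Excluded running time & $O(w^{(1-\varepsilon)k}W^{c})$ for large $k$
 & $2^{O(w^{1/2-\varepsilon})}W^{O(1)}$\\ \hline
Hypothesis used & SETH & ETH\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}

Finding a beneficial integer split remains hard when the weights are so small
that every payoff can be computed in polynomial time. Under the exponential
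time hypotheses, the manipulator cannot do much better than to try every split.
Table~\ref{tab:summary} lists the bounds. For the Banzhaf index, this barrier
depends on votes being indivisible, since Proposition~\ref{prop:frac} removes
it once unrestricted fractional splits are allowed.

Our results concern the worst case, and the gains in our games are
exponentially small. They leave open how well the best payoff can be
approximated. It is also open whether ETH excludes time
$2^{o(\sqrt w)}W^{O(1)}$. Finally, Proposition~\ref{prop:game} uses the
normalization of the Banzhaf index, and the dependence of the Shapley-Shubik
index on coalition size. The probabilistic Banzhaf index has neither feature,
and it would be interesting to know whether the same running-time bounds hold
for it.

\end{document}
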